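# A CUBIC FIELD LAW FOR OT FLOW MATCHING WITHOUT A SHARED COUPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a curved support, ambient optimal transport (OT) flow matching and intrinsic OT prescribe different velocities. A cubic law for their midpoint gap is known for structured classes in which both problems select the same coupling. We remove the shared-coupling requirement for short transports of bounded distortion, on every compact embedded manifold and for every midpoint law. At small distortion, the gap lies asymptotically between one and seven times the shared-coupling value, and both constants are optimal. For a fixed midpoint law, we determine the exact coefficient: re-pairing triples the divergence-free component of the gap and preserves its gradient component. A weighted formula covers localized transports with finite distortion. These results characterize when the earlier law holds on spheres and determine the excess kinetic action of the projected path. The ambient optimum need not be unique or induced by a map.

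## 1 INTRODUCTION

OT flow matching regresses a velocity on straight chords whose endpoints are paired by squared Euclidean cost (Pooladian et al., 2023; Tong et al., 2024). On a manifold, the least-action motion instead pairs endpoints by squared intrinsic distance and follows geodesics. Anonymous (2026, Theorems 1–2) compares the two midpoint fields on short circle arcs and product spherical bands of radius $r$. For short transported distance $d$, the gap is

$$B\approx \frac{\sqrt{\mathbb E d^6}}{24r^2}.\tag{1}$$

That argument first shows that one coupling is optimal for both costs, and it leaves general transports open. The obstacle is quantitative. Changing the cost moves the optimal partners by order $d^3$, which is the order of the gap itself.

**Can re-pairing cancel the gap?** At small distortion it cannot. Theorem 1 shows that the manifold version of Eq. (1) is a lower bound to leading order, uniformly over all midpoint laws and all ambient optima. Seven times that value is an upper bound. Both constants are optimal already on the full circle.

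**What replaces the shared-coupling formula?** Theorem 2 gives the leading gap through a Helmholtz decomposition of a cubic curvature field $Q$. For a fixed midpoint law,

$$B^2\approx\frac{\|Q\|^2+8\|\Pi Q\|^2}{576},$$

where $\Pi$ projects onto divergence-free fields. On a sphere with density bounded below, the additional term vanishes exactly when the differentials of the potential and of the squared speed are collinear. Spherical-band potentials have this property.

## 2 RELATED WORK

**Ambient and intrinsic flow matching.** The closest work is Anonymous (2026). Besides Eq. (1), it proves a coordinatewise torus extension, a same-pair expansion on general manifolds, and a leading excess action of $\frac{16}{5}B^2$ on arcs and bands. Our curvature field comes from its Proposition 6. Cai et al. (2026) use classical non-crossing to show that intrinsic optimal geodesics have zero conditional variance. They also train on projected chords and bound the probability of jumps. We compare the velocities and actions produced by two different optimal couplings.

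**Euclidean cost on a submanifold.** Ambient optima on spheres can split mass (Gangbo & McCann, 2000). Kitagawa & Warren (2012) and Jeong & Kitagawa (2023) obtain maps between nearby nondegenerate densities on spheres and convex boundaries. Our estimates apply directly to couplings and do not use this regularity theory.

**Linear response.** The Helmholtz decomposition is the linearization of polar factorization (Brenier, 1991). Weighted decompositions govern the response of regular OT maps to their marginals (Loeper, 2005; Caja-Lopez et al., 2026). Peyré et al. (2026) compute the second variation in the cost in a smooth setting. Its null directions are the perturbations whose source gradient is a gradient field along the optimal map. The same mechanism underlies Theorem 2 and Corollary 3, and we do not claim it as new. Our contributions are the geometric coefficients, their validity for singular measures, and sharp bounds uniform in the measure. The uniform bounds go beyond linear response, which gives a factor of at most three at small distortion.

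## 3 TRANSPORTS AND FIELDS BEING COMPARED

Let $\mathcal M\subset\mathbb R^D$ be a compact connected $C^\infty$ submanifold without boundary. Its reach is $\tau$, its intrinsic distance is $d$, its nearest-point projection is $\pi$, and its tangent projectors are $P_p$. We use $|\cdot|$ for Euclidean and operator norms and $\|\cdot\|$ for $L^2$ norms.

**The intrinsic transport.** Fix $\lambda_0<1$. Take any Borel probability measure $\mu$ on $\mathcal M$ and any $\psi\in C^2(\mathcal M)$ satisfying

$$w=\nabla\psi,\qquad H=\tfrac12\nabla^2\psi,\qquad |w|\le\varepsilon,\qquad |H|\le\lambda\le\lambda_0.\tag{2}$$

Define

$$X_0(a)=\exp_a(-w(a)/2),\qquad X_1(a)=\exp_a(w(a)/2),\qquad \mu_i=(X_i)_\#\mu .$$

Throughout, $\varepsilon\le\varepsilon_0$, and the positive constants $\varepsilon_0,c,C$ depend only on $(\mathcal M,\lambda_0)$. Appendix B.2 verifies that $(X_0,X_1)_\#\mu$ is intrinsically optimal. Its midpoint law is $\mu$ and its midpoint field is $w$.

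Condition (2) imposes no symmetry. Consider a transport $\exp(\nabla f)$ with small displacement, where $f\in C^2$ and $A=I+\nabla^2f$ has spectrum in $[\Lambda^{-1},\Lambda]$. It has the form above, with $\psi(\exp_x(\nabla f/2))=f+|\nabla f|^2/4$ and $H=(A-I)(A+I)^{-1}+O(\varepsilon)$. We therefore call $\lambda$ the *distortion*.

Extend $H$ by zero on normal spaces and put

$$G=I-H^2,\qquad \omega(s)=\sup_{d(a,b)\le s}|H_a-H_b|.$$

**The ambient field.** Let $\zeta$ be any coupling of $\mu_0,\mu_1$ minimizing $\mathbb E|\Delta|^2$, where $\Delta=x_1-x_0$. Put $c_t=(1-t)x_0+tx_1$ and $u(t,x)=\mathbb E[\Delta\mid c_t=x]$. Any two supported pairs satisfy

$$\langle x_0-x_0',x_1-x_1'\rangle\ge0.\tag{3}$$

Hence $c_{1/2}$ determines the pair, and $u(1/2,c_{1/2})=\Delta$.

Call a pair *short* if $|\Delta|\le\tau/2$. For short pairs, set $p_t=\pi(c_t)$, $p=p_{1/2}$, and

$$g=P_p\,u(1/2,c_{1/2})-w(p).$$

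A longer chord may leave the reach tube, so for long pairs we set $g=\Delta$. The field gap is $B=\|g\|_{L^2(\zeta)}$. Long pairs have total mass $O(\varepsilon^6)$. There are none if $\operatorname{supp}\mu$ has diameter at most $\tau/4$.

**The curvature field.** With second fundamental form $\mathrm{II}$ and shape operator $S$, define

$$Q_m(v)=S_{\mathrm{II}_m(v,v)}v,\qquad Q(a)=Q_a(w(a)),\qquad q=\|Q\|_{L^2(\mu)},\qquad \varrho=\big\||w|^4\big\|_{L^2(\mu)}.$$

On a sphere of radius $r$, $Q=|w|^2w/r^2$. There $q/24$ is the right side of Eq. (1), and $\varrho\le\varepsilon r^2q$.

## 4 THE GAP WHEN THE COUPLINGS DIFFER

### 4.1 SHARP BOUNDS FOR EVERY MIDPOINT LAW

**Theorem 1 (Midpoint field law without common optimality).** *Under Eq. (2), every ambient optimal coupling satisfies*

$$\big(1-C(\lambda+\varepsilon)\big)\frac q{24}-C\varrho\ \le\ B\ \le\ \big(7+C(\lambda+\varepsilon)\big)\frac q{24}+C\varrho.\tag{4}$$

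*For any distortion $\lambda\le\lambda_0$, the condition $\omega(\varepsilon^3)\le c$ also gives*

$$B\ge cq-C\varrho.\tag{5}$$

*The constants $1$ and $7$ are optimal. On the unit circle, each is a limit of $24B/q$ along examples with $\varepsilon,\lambda,\varrho/q\to0$.*

The proof writes a pair as $(X_0(a),X_1(b))$, where both $a$ and $b$ have law $\mu$. Put $\xi=b-a$. At small distortion, the ambient problem reduces to minimizing $\mathbb E[|\xi|^2-\langle Q,\xi\rangle/3]$, while $g\approx\xi-Q/24$. Comparing the optimum with $b=a$ gives the upper bound. Comparing it with the same re-pairing applied twice gives the lower bound. Appendices B.2–B.4 control the errors, and Appendix B.6 proves sharpness.

### 4.2 THE EXACT LEADING COEFFICIENT

For a measure $\nu$, let $\operatorname{Sol}(\nu)$ be the space of tangent fields in $L^2(\nu)$ orthogonal to all smooth gradients. Let $\Pi$ be the orthogonal projection onto it. We consider two limits as $\varepsilon\to0$.

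- **Weak displacement.** Fix any probability measure $\nu$ on $\mathcal M$ and $\varphi\in C^2(\mathcal M)$ with $|\nabla\varphi|\le1$. Take $\mu=\nu$ and $\psi=\varepsilon\varphi$. Put $Q_0(a)=Q_a(\nabla\varphi(a))$ and $G_0=I$.
- **Localized transport.** Fix $o\in\mathcal M$, any compactly supported probability measure $\nu$ on $T_o\mathcal M$, and $\varphi\in C_c^2(T_o\mathcal M)$ with $|\nabla\varphi|\le1/2$ and $\sup|\nabla^2\varphi|<2\lambda_0$. With $\Phi_\varepsilon(x)=\exp_o(\varepsilon x)$, take $\mu=(\Phi_\varepsilon)_\#\nu$. Set $\psi\circ\Phi_\varepsilon=\varepsilon^2\varphi$ in a normal chart and $\psi=0$ elsewhere. Put $Q_0=Q_o(\nabla\varphi)$ and $G_0=I-(\nabla^2\varphi)^2/4$.

In either case, the Lax–Milgram lemma gives a unique $\eta_0\in\operatorname{Sol}(\nu)$ such that $Q_0-G_0\eta_0\perp\operatorname{Sol}(\nu)$.

**Theorem 2 (Helmholtz field law).** *In both limits, for every choice of ambient optimal couplings,*

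$$\varepsilon^{-3}B\longrightarrow\tfrac1{24}\|4G_0\eta_0-Q_0\|_{L^2(\nu)}.\tag{6}$$

*Long pairs contribute $o(\varepsilon^6)$ to $B^2$. For weak displacement, $\eta_0=\Pi Q_0$, and therefore*

$$\varepsilon^{-6}B^2\longrightarrow\frac{\|Q_0\|^2+8\|\Pi Q_0\|^2}{576}.\tag{7}$$

Since $a$ and $b$ have the same law, their displacement is asymptotically orthogonal to gradients. Conversely, every divergence-free field is realized by a stationary random path. Appendix B.5 matches the resulting lower and upper costs.

For weak displacement with $Q_0\ne0$, write $\Theta=\|\Pi Q_0\|^2/\|Q_0\|^2$. Then $24B/q\to\sqrt{1+8\Theta}\in[1,3]$. Smooth positive densities on the circle approach the value $3$. The larger ratios in Theorem 1 come from atoms spaced at order $\varepsilon^3$.

**Corollary 3 (When the shared-coupling value persists).** *Consider weak displacement on $\mathbb S^k(r)$, $k\ge2$, with nonconstant $\varphi$ and a density bounded below by a positive constant. Then $24B/q\to1$ if and only if*

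$$\mathrm d|\nabla\varphi|^2\wedge\mathrm d\varphi=0.$$

*For the uniform law on $\mathbb S^2(1)$ and $\varphi(x,y,z)=xy$, the limit is $\sqrt{727}/21\approx1.284$.*

The condition is sufficient for every $\nu$. Potentials depending only on the polar angle satisfy it, so their leading law needs no independence between polar angle and direction. Appendix B.7 gives the proof.

### 4.3 A CONSEQUENCE FOR KINETIC ACTION

Move short pairs along $p_t$ and long pairs along minimizing geodesics. Let $\mathcal A_{\rm proj}$ be the expected time integral of squared speed.

**Proposition 4 (Identification after projection).** *For any ambient optimal coupling of any two laws on $\mathcal M$, and any $0<t<1$, the point $p_t$ determines its pair among the short supported pairs.*

When all pairs are short, $\mathcal A_{\rm proj}$ is therefore the kinetic action of the conditional velocity of the projected law. This includes weak displacement of a fully supported law for all small $\varepsilon$ (Appendix B.8).

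**Corollary 5 (Excess action).** *Put $R=q+\varrho$. Under Eq. (2),*

$$\frac{q^2}{180}-C(\varrho+\varepsilon R)R\ \le\ \mathcal A_{\rm proj}-W_{2,\mathcal M}^2(\mu_0,\mu_1)\ \le\ CR^2.\tag{8}$$

*In both limits of Theorem 2,*

$$\varepsilon^{-6}\big(\mathcal A_{\rm proj}-W_{2,\mathcal M}^2\big)\longrightarrow\frac{\|Q_0\|^2}{180}+\frac1{36}\int\langle\eta_0,G_0\eta_0\rangle\,d\nu.\tag{9}$$

The first term is the cost of nonuniform speed, and the second is the cost of changed partners. For weak displacement with $Q_0\neq0$, the ratio of excess action to $B^2$ tends to

$$\frac{16}{5}\cdot\frac{1+5\Theta}{1+8\Theta}.$$

The earlier ratio $16/5$ is the case $\Theta=0$.

## 5 IMPLICATIONS AND SCOPE

At small distortion, the shared-coupling value is the smallest possible leading gap. Ambient re-pairing can only enlarge it, and the enlargement is explicit for every fixed midpoint law.

These are short-distance results. They extend the cubic law of Anonymous (2026). That work's closed formula remains stronger within its own classes, where it allows finite angles and arbitrary monotone maps. Some distortion condition is necessary in general: Appendix B.8 gives a transport of size $\ell$ with excess action of order at least $\ell^4$, rather than $\ell^6$. We do not determine the best uniform constants at finite distortion. Outside $\operatorname{supp}\mu$, the intrinsic field is specified by $\psi$, and the results hold for every choice meeting the hypotheses.

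## A NOTATION AND STANDARD FACTS

| Symbol | Meaning |
|---|---|
| $a,b,\xi$ | $X_0^{-1}(x_0)$, $X_1^{-1}(x_1)$, and $b-a$ |
| $\bar c,\bar\Delta$ | $(X_0+X_1)/2$ and $X_1-X_0$ |
| $R$ | $q+\varrho$, which is at most $C\varepsilon^3$ |
| $\Omega(s)$ | $\varepsilon+\lambda\min(s,1)+\omega(s)$ |

The function $\Omega$ is nondecreasing and at most $\varepsilon+3\lambda$. Subdividing geodesics gives $\Omega(ks)\le(k+1)\Omega(s)$ for $k>0$. By compactness, $d(x,y)\le C|x-y|$. The field $Q$ is $C\varepsilon^2$-Lipschitz, and $\pi$ is smooth in the open reach tube.

Besides cyclical monotonicity of optimal supports and gluing of couplings, we use three published facts.

**(F1)** For $x,p\in\mathcal M$, $|(I-P_p)(x-p)|\le|x-p|^2/(2\tau)$. On points within distance $\rho<\tau$ of $\mathcal M$, $\pi$ is $\tau/(\tau-\rho)$-Lipschitz (Federer, 1959, Theorem 4.8).

**(F2)** For $x,y\in\mathcal M$, $|P_x-P_y|\le|x-y|/\tau$. If $|x-y|<2\tau$, then $d(x,y)\le2\tau\arcsin(|x-y|/(2\tau))$. A closed Euclidean ball of radius less than $\tau$ contains every minimizing geodesic whose endpoints it contains (Boissonnat et al., 2019).

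**(F3)** If $h\in\operatorname{Sol}(\mu)$, there is a random absolutely continuous curve $(Z_t)_{0\le t\le1}$ in $\mathcal M$ with $Z_t\sim\mu$ for all $t$ and $\dot Z_t=h(Z_t)$ almost everywhere. This is the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1), applied to the stationary solution $\mu_t\equiv\mu$ of the continuity equation in $\mathbb R^D$.

## B PROOFS

### B.1 EXPANSIONS FOR ONE PAIR

For a short pair, let $\gamma:[-\frac12,\frac12]\to\mathcal M$ be a constant-speed minimizing geodesic, with $m=\gamma(0)$ and $v=\gamma'(0)$. Put $e=\int_0^1|\dot p_t|^2dt-|v|^2\ge0$. Equations (10)–(11) below follow Anonymous (2026, Proposition 6), and we include their derivation.

**Lemma 6 (Pair expansions).** *Uniformly over short pairs,*

$$c_{1/2}=m+\tfrac18\mathrm{II}_m(v,v)+O(|v|^4),\qquad \Delta=v+\tfrac1{24}\gamma'''(0)+O(|v|^5),\qquad P_m\gamma'''(0)=-Q_m(v),\tag{10}$$

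$$p=m+O(|v|^4),\qquad P_p\Delta=v-\tfrac1{24}Q_m(v)+O(|v|^4),\tag{11}$$

$$\sqrt e=|Q_m(v)|/\sqrt{180}+O(|v|^4).\tag{12}$$

*Proof.* All quantities are bounded, so we may assume $|v|$ is small. The first two formulas are Taylor expansions. Differentiating the orthogonality of $\gamma''=\mathrm{II}(\gamma',\gamma')$ to parallel tangent fields gives the third. The normal offset $m+\mathrm{II}_m(v,v)/8$ projects to $m$, which gives Eq. (11).

Taylor expansion also gives

$$c_{1/2+s}-\gamma(s)=(\tfrac14-s^2)\Big(\tfrac12\gamma''(s)-\tfrac s3\gamma'''(0)\Big)+O(|v|^4).$$

The vector $\gamma''(s)$ is normal at $\gamma(s)$, and $D\pi=P_m+O(|v|)$ nearby. Hence

$$k(s):=p_{1/2+s}-\gamma(s)=\tfrac s3(\tfrac14-s^2)Q_m(v)+O(|v|^4).$$

Since $k$ is smooth in $(s,m,v)$, this expansion in $v$ can be differentiated in $s$. Thus $k'=(\frac1{12}-s^2)Q_m(v)+O(|v|^4)$.

As $k(\pm\frac12)=0$, integration by parts gives $e=\int|k'|^2-2\int\langle\gamma'',k\rangle$. By (F1), the last integrand is $O(|v|^2|k|^2)=O(|v|^8)$. Finally, $\int_{-1/2}^{1/2}(\frac1{12}-s^2)^2ds=1/180$. □

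### B.2 REDUCTION OF THE TWO TRANSPORT PROBLEMS

The ambient derivative of $w$ along a tangent vector $z$ is $2Hz+\mathrm{II}(z,w)$. Consequently, on tangent vectors,

$$DX_0=I-H+O(\varepsilon),\qquad DX_1=I+H+O(\varepsilon).\tag{13}$$

Each $X_i$ is a local $C^1$ diffeomorphism of a compact connected manifold, hence a covering. It is homotopic to the identity, so the covering has one sheet. Thus $X_i$ is a diffeomorphism, and both $X_i$ and $X_i^{-1}$ are $C$-Lipschitz. Couplings of $\mu_0,\mu_1$ therefore correspond to *self-couplings* $(a,b)$, in which both points have law $\mu$.

Define

$$\begin{aligned}
K(a,b)&=|X_1(b)-X_0(a)|^2-\tfrac12\big(|\bar\Delta(a)|^2+|\bar\Delta(b)|^2\big)-2\big(\psi(b)-\psi(a)\big)+\tfrac13\langle Q(a),\xi\rangle,\\
L(a,b)&=d(X_0(a),X_1(b))^2-\tfrac12\big(|w(a)|^2+|w(b)|^2\big)-2\big(\psi(b)-\psi(a)\big).
\end{aligned}$$

**Lemma 7 (Reduced costs).** *For all $a,b\in\mathcal M$,*

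$$K=\langle\xi,G_a\xi\rangle+O\big(\Omega(|\xi|)|\xi|^2+|w(a)|^4|\xi|\big),\tag{14}$$

$$K\ge c|\xi|^2-C|w(a)|^4|\xi|,\tag{15}$$

$$0\le L=\langle\xi,G_a\xi\rangle+O\big((\Omega(|\xi|)+|\xi|)|\xi|^2\big).\tag{16}$$

*Proof.* **The cubic term.** Apply Eq. (10) with $(m,v)=(a,w(a))$. Its midpoint remainder is smooth on $T\mathcal M$ and vanishes to fourth order on the zero section. For a unit tangent vector $z$, it follows that

$$D_z\bar c=z+\tfrac18D_z[\mathrm{II}(w,w)]+O(|w|^3),$$

where the middle term is $O(|w|)$. Differentiating $\langle w,\mathrm{II}(w,w)\rangle=0$ gives

$$\langle w,D_z[\mathrm{II}(w,w)]\rangle=-\langle\mathrm{II}(z,w),\mathrm{II}(w,w)\rangle=-\langle Q,z\rangle.$$

Combining this with the expansion of $\bar\Delta$, and using $\frac1{24}+\frac18=\frac16$, yields

$$\langle\bar\Delta,D_z\bar c\rangle=\langle w-Q/6,z\rangle+O(|w|^4).\tag{17}$$

**The ambient cost.** Let $V_s$, $0\le s\le1$, be a constant-speed minimizing geodesic from $X_1(a)$ to $X_1(b)$. Put $\sigma_s=X_1^{-1}(V_s)$ and $U_s=X_0(\sigma_s)$. All three speeds are at most $C|\xi|$, and $d(a,\sigma_s)\ge cs|\xi|$. Set

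$$N=2\int_0^1\langle U_s-U_0,V_s'\rangle\,ds=2\iint_{0<t<s<1}\langle U_t',V_s'\rangle\,dt\,ds.$$

Differentiate $|V_s-U_0|^2$, using $V-U=\bar\Delta\circ\sigma$ and $V=(\bar c+\bar\Delta/2)\circ\sigma$. Integrating gives

$$|V_1-U_0|^2-\tfrac12\big(|\bar\Delta(a)|^2+|\bar\Delta(b)|^2\big)=N+2\int_0^1\langle\bar\Delta(\sigma_s),(\bar c\circ\sigma)'_s\rangle\,ds.$$

Insert Eq. (17). Both $Q$ and $|w|^4$ are $C\varepsilon^2$-Lipschitz, so

$$K=N+O\big(\varepsilon^2|\xi|^2+|w(a)|^4|\xi|\big).\tag{18}$$

By Eq. (13), $U'=(I-H_a)\sigma'$ and $V'=(I+H_a)\sigma'$, each up to $O(\Omega(|\xi|)|\xi|)$. Since $G_a$ is symmetric and $\int\sigma'=\xi$,

$$N=\langle\xi,G_a\xi\rangle+O(\Omega(|\xi|)|\xi|^2).\tag{19}$$

This proves Eq. (14).

**Coercivity.** Suppose $|\xi|\le c_0$, for a small constant $c_0$, and write $d_s=d(a,\sigma_s)$. We have $|\sigma_s-a|\ge(1-Cc_0)d_s$. Equation (13) then gives

$$\begin{aligned}\langle U_s-U_0,V_s-V_0\rangle&=|\bar c(\sigma_s)-\bar c(a)|^2-\tfrac14|\bar\Delta(\sigma_s)-\bar\Delta(a)|^2\\&\ge\big[(1-Cc_0-C\varepsilon)^2-(\lambda_0+C\varepsilon)^2\big]d_s^2\ \ge\ cs^2|\xi|^2.\end{aligned}$$

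Also $V_s'=(V_s-V_0)/s+O(|\xi|^2)$. Thus $N\ge c|\xi|^2-C|\xi|^3$, which is at least $c|\xi|^2/2$ for small $c_0$. Equation (18) gives Eq. (15) in this range.

**The intrinsic cost.** Keep $|\xi|\le c_0$, so that the logarithms below are smooth. For the geodesic variation $\Gamma(s,t)=\exp_{\sigma_s}(t\,w(\sigma_s))$, we have $\partial_t\langle\partial_t\Gamma,\partial_s\Gamma\rangle=\frac12\partial_s|w(\sigma_s)|^2$. Integration from $t=0$ to $t=1/2$ gives

$$-\langle\log_{V_s}U_s,V_s'\rangle=\frac{d}{ds}\big(\psi+\tfrac14|w|^2\big)(\sigma_s).$$

The derivative of $d(U_0,V_s)^2$ is $-2\langle\log_{V_s}U_0,V_s'\rangle$. Therefore

$$L=2\int_0^1\langle\log_{V_s}U_s-\log_{V_s}U_0,V_s'\rangle\,ds=N+O\big((\varepsilon+|\xi|)|\xi|^2\big).$$

The last step uses $D_x\log_yx=I+O(d(x,y))$ on tangent vectors. Equation (19) and the lower bound on $N$ prove Eq. (16) in this range.

Finally, let $|\xi|>c_0$. Since $|X_i(a)-a|\le\varepsilon/2$ and $\psi$ is $\varepsilon$-Lipschitz for $d$, both $K$ and $L$ are at least $|\xi|^2-C\varepsilon$. This gives their lower bounds once $\varepsilon_0$ is small. The remainder bound in Eq. (16) holds by boundedness. □

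For any self-coupling, the terms $\psi(b)-\psi(a)$ average to zero. Hence

$$J:=\mathbb E|\Delta|^2-\int|\bar\Delta|^2d\mu=\mathbb EK-\tfrac13\mathbb E\langle Q(a),\xi\rangle,\qquad \mathbb E\,d(x_0,x_1)^2-\int|w|^2d\mu=\mathbb EL.\tag{20}$$

Since $L\ge0$, the diagonal $b=a$ is intrinsically optimal, and $W^2_{2,\mathcal M}=\int|w|^2d\mu$. The diagonal has $J=0$, so an ambient optimum has $J\le0$. Equation (15) and Cauchy–Schwarz give

$$\|\xi\|\le CR\le C\varepsilon^3.\tag{21}$$

Because $|\Delta-\xi|\le\varepsilon$, long pairs have $|\xi|\ge\tau/4$ and total mass $O(\varepsilon^6)$.

### B.3 THE FIELD GAP AFTER RE-PAIRING

Put $Y=G_a\xi-Q(a)/24$. Let $n=(I-P_p)\xi$ for short pairs and $n=0$ for long pairs.

**Lemma 8 (Velocity expansion).** *For every pair $(X_0(a),X_1(b))$, with $g=P_p\Delta-w(p)$ if it is short and $g=\Delta$ otherwise,*

$$g=Y-n+O\big(|w(a)|^4+\Omega(|\xi|)|\xi|\big),\tag{22}$$

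$$|n|\le\min\{\tfrac12,\,C(\varepsilon+|\xi|)\}\,|\xi|,\qquad |\xi|\le C(|g|+\varepsilon^3).\tag{23}$$

*Proof.* For a long pair, $g=\xi+O(\varepsilon)$ and $\Omega(|\xi|)|\xi|\ge c(\varepsilon+\lambda)$. All claims follow.

For a short pair, write $\simeq$ for equality up to the error in Eq. (22). Let $\delta=X_1(b)-X_1(a)$. Then $\delta\simeq(I+H_a)\xi$, $\Delta=\bar\Delta(a)+\delta$, and $c_{1/2}=\bar c(a)+\delta/2$. Expanding $\pi$ at $\bar c(a)$ and using Eq. (11) gives

$$p-a=\tfrac12P_a\delta+O\big(|w(a)|^4+\varepsilon|\xi|+|\xi|^2\big).$$

For $|\xi|$ bounded below, this estimate holds by boundedness. In particular, $|p-a|\le C(|\xi|+|w(a)|^4)$.

Integrating $Dw$ along a geodesic gives $w(p)=w(a)+2H_a(p-a)+O(\Omega(|p-a|)|p-a|)$. Since $\lambda|\xi|^2\le C\Omega(|\xi|)|\xi|$, we obtain

$$w(p)\simeq w(a)+H_a(I+H_a)\xi,\qquad P_p\bar\Delta(a)\simeq w(a)-\tfrac1{24}Q(a),\qquad P_p\delta\simeq\xi-n+H_a\xi.$$

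Subtracting the first expression from the sum of the other two proves Eq. (22).

Facts (F1)–(F2) give $|n|\le C(\varepsilon+|\xi|)|\xi|$, which is at most $|\xi|/2$ when $|\xi|\le5\varepsilon$. Since $|c_{1/2}-p|\le|\Delta|/2$, fact (F1) also gives

$$|(I-P_p)\Delta|\le\frac{|x_0-p|^2+|x_1-p|^2}{2\tau}\le\frac{|\Delta|^2}{2\tau}\le\frac{|\Delta|}4.$$

Thus $|n|\le(|\xi|+5\varepsilon)/4\le|\xi|/2$ when $|\xi|\ge5\varepsilon$.

The same display yields $|\Delta|\le2(|g|+\varepsilon)$. By Eq. (11) and boundedness of $g$,

$$|m-p|+|v-w(p)|\le|g|+C|\Delta|^3\le C(|g|+\varepsilon^3).$$

The maps $(m,v)\mapsto\exp_m(\mp v/2)$ are Lipschitz on bounded subsets of $T\mathcal M$. So this bound also controls $|X_0(a)-X_0(p)|$ and $|X_1(b)-X_1(p)|$. Applying $X_0^{-1}$ and $X_1^{-1}$ completes Eq. (23). □

### B.4 UNIFORM BOUNDS

We prove Eqs. (4)–(5). Equations (21)–(23) give $B\le CR$. Both claims are therefore immediate if $q\le\varrho$, and we assume $q>\varrho$. For an optimal self-coupling, define

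$$\alpha=\mathbb E\langle\xi,G_a\xi\rangle,\qquad \beta=\mathbb E\langle Q(a),\xi\rangle,\qquad \mathcal E=\varrho R+\mathbb E[\Omega(|\xi|)|\xi|^2].$$

Its reduced cost is $J=\alpha-\beta/3+O(\mathcal E)$.

**Two competitors.** The diagonal gives $J\le0$. For the second competitor, glue two copies of the optimum to obtain $(a,b,b')$, with $(b,b')$ distributed as $(a,b)$. Then $(a,b')$ is a self-coupling. Put $\xi'=b'-b$ and $t=\max(|\xi|,|\xi'|)$. Equation (14) and $|G_a-G_b|\le C\Omega(t)$ give

$$K(a,b')\le2\langle\xi,G_a\xi\rangle+2\langle\xi',G_b\xi'\rangle+C\Omega(t)t^2+C|w(a)|^4t.$$

Also $\mathbb E\langle Q(a),\xi+\xi'\rangle=2\beta+O(\varepsilon^2\|\xi\|^2)$. Optimality therefore gives $J\le4\alpha-2\beta/3+C\mathcal E$. The two comparisons yield

$$3\alpha-C\mathcal E\le\beta\le9\alpha+C\mathcal E.\tag{24}$$

Write $\|z\|_*^2=\mathbb E\langle z,G_a^{-1}z\rangle$ and $q_*=\|Q(a)\|_*$. Then

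$$\|Y\|_*^2=\alpha-\frac\beta{12}+\frac{q_*^2}{576},\qquad \beta\le q_*\sqrt\alpha\le\frac{3\alpha}2+\frac{q_*^2}6.$$

Equation (24) implies $\alpha\le q_*^2/9+C\mathcal E$, and consequently

$$\frac{q_*^2}{576}+\frac\alpha4-C\mathcal E\ \le\ \|Y\|_*^2\ \le\ \frac{q_*^2}{576}+\frac{3\alpha}4+C\mathcal E\ \le\ \frac{49q_*^2}{576}+C\mathcal E.\tag{25}$$

**The constants one and seven.** Let $\kappa=\lambda+\varepsilon+\varrho/q$. Then $\mathcal E\le C\kappa q^2$ and $G^{\pm1}=I+O(\lambda)$. We have $\langle\xi,n\rangle=|n|^2$. Equation (23) and $|Q|\le C\varepsilon^3$ give $\mathbb E[|Q(a)||n|]\le C\varepsilon q^2$. Thus Eq. (22) yields

$$B^2=\|Y\|_*^2-\|n\|^2+O(\kappa q^2).\tag{26}$$

Moreover, $\|n\|^2\le\|\xi\|^2/4\le\alpha/4+C\kappa q^2$. Substituting Eq. (25) gives

$$1-C\kappa\le 576B^2/q^2\le49+C\kappa.$$

Taking square roots proves Eq. (4).

**Finite distortion.** Put $\kappa'=\varepsilon+\omega(\varepsilon^3)$. By Eq. (23), there is a constant $C_1$ such that $|\xi|+|Y|\le C|g|$ on the event $|\xi|>C_1\varepsilon^3$. On its complement, $\Omega(|\xi|)+|\xi|\le C\kappa'$. Splitting expectations between these events gives

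$$\|Y\|_*\le C(B+\varrho+\kappa'q),\qquad \mathcal E\le C(\varrho q+\kappa'q^2+B^2).$$

Since $q_*\ge q$, Eq. (25) gives $q^2\le C(B^2+\varrho q+\kappa'q^2)$. For small $\kappa'$, this proves Eq. (5). □

### B.5 THE LIMITING FIELD

We prove Theorem 2. Here $o(\cdot)$ may depend on the fixed limiting data.

**Approximate decomposition.** We first construct $\eta\in\operatorname{Sol}(\mu)$ and smooth $f$, depending on $\varepsilon$, such that

$$\|Q-G\eta-\nabla f\|=o(\varepsilon^3),\qquad \|f\|_{C^2}\to0,\qquad |\eta|^2/\varepsilon^6\ \text{is uniformly integrable}.\tag{27}$$

By definition of $\eta_0$, there are smooth compactly supported $f_j$ with $\nabla f_j\to Q_0-G_0\eta_0$ in $L^2(\nu)$. For weak displacement, $G=I+O(\varepsilon^2)$, and we take $\eta=\varepsilon^3\eta_0$ and $f=\varepsilon^3f_j$. For localized transport, take

$$\eta(\Phi_\varepsilon x)=\varepsilon^3(D\exp_o)_{\varepsilon x}\,\eta_0(x),\qquad f\circ\Phi_\varepsilon=\varepsilon^4f_j.$$

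The chain rule gives $\eta\in\operatorname{Sol}(\mu)$. In the rescaled chart, $\varepsilon^{-3}Q$, $H$, and $\varepsilon^{-3}\nabla f$ converge uniformly to $Q_0$, $\nabla^2\varphi/2$, and $\nabla f_j$. For fixed $j$, we have $\|f\|_{C^2}=O(\varepsilon^2)$. In both limits, letting $j$ grow sufficiently slowly gives Eq. (27).

In both limits, $\omega(\varepsilon^3)\to0$ as well. For localized transport, this follows from uniform continuity of $\nabla^2\varphi$. We may therefore choose $s_\varepsilon\to0$ with $s_\varepsilon/\varepsilon^3\to\infty$ and $\Omega(s_\varepsilon)\to0$. Put $h=\eta/6$ and $\alpha_0=\int\langle h,Gh\rangle\,d\mu$.

**Upper cost.** Take $Z$ from (F3), and let $\ell^2=\int_0^1|h(Z_t)|^2dt$. The curve has length at most $\ell$. The variables $\ell^2/\varepsilon^6$ are averages of a uniformly integrable family, so they are uniformly integrable. Splitting at $\ell=s_\varepsilon$ shows that $\mathbb E[\Omega(\ell)\ell^2]=o(\varepsilon^6)$.

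Equation (14), Jensen's inequality, and $|G_{Z_t}-G_{Z_0}|\le C\Omega(\ell)$ now give

$$\mathbb EK(Z_0,Z_1)\le\mathbb E\int_0^1\langle\dot Z_t,G_{Z_0}\dot Z_t\rangle\,dt+o(\varepsilon^6)=\alpha_0+o(\varepsilon^6).$$

The Lipschitz bound on $Q$, Eq. (27), and $h\perp\nabla f$ give

$$\mathbb E\langle Q(Z_0),Z_1-Z_0\rangle=\int\langle Q,h\rangle\,d\mu+O(\varepsilon^8)=6\alpha_0+o(\varepsilon^6).$$

Since $(Z_0,Z_1)$ is a self-coupling, the optimum satisfies

$$J\le-\alpha_0+o(\varepsilon^6).\tag{28}$$

**Lower cost.** For the optimum, Taylor's formula and Eq. (21) give

$$0=\mathbb E[f(b)-f(a)]=\mathbb E\langle\nabla f(a),\xi\rangle+o(\varepsilon^6).$$

Evaluate $h$ and $G$ at $a$. Equations (20) and (27) then imply

$$J+\alpha_0=\mathbb EF+o(\varepsilon^6),\qquad F=K-2\langle Gh,\xi\rangle+\langle h,Gh\rangle.$$

On $\{|\xi|\le s_\varepsilon\}$, Eq. (14) gives

$$F\ge c|\xi-h|^2-C\Omega(s_\varepsilon)|\xi|^2-C\varepsilon^4|\xi|.$$

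On the complement, Eq. (15) and Young's inequality give

$$F\ge c|\xi-h|^2-C(|h|^2+\varepsilon^8).$$

The complement has probability at most $C\varepsilon^6/s_\varepsilon^2\to0$. By uniform integrability, it contributes $o(\varepsilon^6)$ to $\mathbb E|h|^2$. Hence $J+\alpha_0\ge c\|\xi-h\|^2-o(\varepsilon^6)$. Comparison with Eq. (28) proves

$$\|\xi-\eta(a)/6\|=o(\varepsilon^3).\tag{29}$$

It follows that $\mathbb E[|\xi|^2\mathbf 1_{|\xi|>s_\varepsilon}]=o(\varepsilon^6)$, which gives the claim about long pairs. It also gives

$$\mathbb E\big[(\Omega(|\xi|)+|\xi|)|\xi|^2\big]=o(\varepsilon^6).\tag{30}$$

By Lemma 8, $\|g-(G\eta/6-Q/24)(a)\|=o(\varepsilon^3)$. This proves Eq. (6). Expanding $\|4\Pi Q_0-Q_0\|^2$ proves Eq. (7). □

### B.6 SHARPNESS ON THE CIRCLE

Use the angular coordinate on $\mathbb S^1(1)$. Take $\psi=\varepsilon\varphi$ with $\varphi$ smooth, and write $W=\varphi'$. Then $Q_0=W^3$, and $\lambda$ and $\Omega$ are $O(\varepsilon)$.

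**The constant one.** Let $\mu$ be a point mass where $W\ne0$. Then $\xi=0$, and Eq. (22) gives $24B/q\to1$.

**The constant three.** Let $\nu$ have a smooth positive density $\rho$. Then $\operatorname{Sol}(\nu)$ is spanned by $1/\rho$. With integrals taken against arc length, put

$$I_1=\int W^3,\qquad I_2=\int\rho^{-1},\qquad \Lambda=\|\Pi Q_0\|^2=I_1^2/I_2.$$

For $\rho\propto(W^6+\kappa^2)^{-1/2}$ and $\kappa\to0$, we obtain $\Theta\to I_1^2/(\int|W|^3)^2$.

Take a fixed nonzero smooth bump with values in $[0,1]$, compress it to width $\delta$, and subtract its mean to define $W$. Its positive part contributes at least $c\delta$ to $\int|W|^3$, and its negative part contributes $O(\delta^3)$. Thus we can fix $W$ and $\rho$ with $I_1>0$ and $\Theta$ arbitrarily close to $1$.

**The constant seven.** Fix such $W,\rho$ and a number $s\in(1/9,1/3)$. Let $F_\rho(\theta)=\int_0^\theta\rho$ on the real line. Take $\mu$ uniform on the $N$ points $F_\rho^{-1}(j/N)$, $0\le j<N$, and define $\varepsilon$ by

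$$1/N=s\varepsilon^3I_1/I_2.$$

Let $N\to\infty$. By Birkhoff's theorem, some optimal self-coupling is a permutation. Let $t\in(-\pi,\pi]$ be its signed angular displacement. Equation (21) gives $\mathbb Et^2=O(\varepsilon^6)$.

The increments $F_\rho(a+t)-F_\rho(a)$ sum to an integer $k$ over the atoms, because the atoms are permuted. Primitives of $W^3$ and $1/\rho$ differ from $I_1F_\rho$ and $I_2F_\rho$ by periodic functions, whose increments sum to zero. Taylor's formula therefore gives

$$\mathbb E[W(a)^3\sin t]=I_1k/N+O(\varepsilon^6),\qquad \mathbb E[\rho(a)^{-1}\sin t]=I_2k/N+O(\varepsilon^6).$$

In particular, $k$ is bounded. The tangent component of $\xi$ is $\sin t$, and $\mathbb E\rho(a)^{-2}\to I_2$. The first identity and Cauchy–Schwarz in the second give

$$\varepsilon^{-6}\beta=ks\Lambda+o(1),\qquad \varepsilon^{-6}\|\xi\|^2\ge k^2s^2\Lambda-o(1).\tag{31}$$

Shifting every atom to its successor has $t=1/(N\rho(a))+O(N^{-2})$. By Eqs. (14) and (20), its reduced cost is $(s^2-s/3)\Lambda\varepsilon^6+o(\varepsilon^6)$. Optimality implies

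$$k^2s^2-ks/3\le s^2-s/3+o(1).$$

For $1/9<s<1/3$, the left side has the unique integer minimizer $k=1$. Hence $k=1$ for large $N$.

On the circle, $\Delta$ is tangent at $p$, so $|n|\le|\Delta-\xi|\le\varepsilon$. Together with Eq. (23), this gives $|n|\le C\sqrt\varepsilon\,|\xi|$. Also $\varepsilon^{-6}q^2\to\|Q_0\|_{L^2(\nu)}^2$ and $\varrho/q\to0$. Equations (26) and (31) now yield

$$\liminf_{N\to\infty}\frac{576B^2}{q^2}\ge1+576\Big(s^2-\frac s{12}\Big)\Theta.$$

The right side tends to $49$ as $s\uparrow1/3$ and $\Theta\to1$. A diagonal sequence and Eq. (4) complete the proof of Theorem 1. □

### B.7 SPHERES

We prove Corollary 3. By Eq. (7), the ratio tends to one exactly when $Q_0=r^{-2}|\nabla\varphi|^2\nabla\varphi$ is an $L^2(\nu)$ limit of smooth gradients. The density bound makes such a limit also an $L^2$ limit for surface measure. The $C^1$ form $|\nabla\varphi|^2\mathrm d\varphi$ is then closed, which is the stated condition.

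Conversely, a closed $C^1$ one-form on a simply connected sphere is the differential of a $C^2$ function. Its gradient is a uniform limit of smooth gradients, so this direction holds for every $\nu$.

For the example, put $\sigma=1-z^2$ and let $\theta$ be the azimuth. Then

$$\varphi=\tfrac12\sigma\sin2\theta,\qquad |\nabla\varphi|^2=\sigma-4\varphi^2=\sigma-\sigma^2\sin^22\theta.$$

Thus $\mathrm d(|\nabla\varphi|^2\mathrm d\varphi)=-2z\sigma\cos2\theta\,\mathrm dz\wedge\mathrm d\theta$. Up to sign, the curl of $Q_0$ is $2z(x^2-y^2)$, a spherical harmonic with Laplace eigenvalue $12$. Since $z$ is uniform on $[-1,1]$, the Hodge decomposition gives

$$\|\Pi Q_0\|^2=\frac{2\,\mathbb E[z^2\sigma^2]}{12}=\frac4{315}.$$

Direct expansion gives

$$\|Q_0\|^2=\mathbb E\Big[\sigma^3-\tfrac32\sigma^4+\tfrac98\sigma^5-\tfrac5{16}\sigma^6\Big]=\frac{16}{35}-\frac{64}{105}+\frac{32}{77}-\frac{320}{3003}=\frac{112}{715}.$$

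Hence $1+8\Theta=727/441$. □

### B.8 IDENTIFICATION AND ACTION

**Proof of Proposition 4.** Rescale so that $\tau=1$. Suppose two short supported pairs project to the same point $y$ at time $t$. Put $z_i=x_i-x_i'$.

Both chords stay within distance $1/4$ of $\mathcal M$, where $\pi$ is $4/3$-Lipschitz. Thus $x_0$ and $x_0'$ lie within distance $2t/3$ of $y$. By (F2), a minimizing geodesic between them stays in that ball. Its length is at most $\frac65|z_0|$, since $|z_0|\le4/3$. Integrating its velocity and using the projector bound in (F2) gives the first inequality below. The second follows in the same way:

$$|(I-P_y)z_0|\le\tfrac45\,t\,|z_0|,\qquad |(I-P_y)z_1|\le\tfrac45(1-t)|z_1|.$$

The vector $z=(1-t)z_0+tz_1=c_t-c_t'$ is normal at $y$. Cauchy–Schwarz and Eq. (3) give

$$|z|\le\tfrac45\sqrt{(1-t)^2|z_0|^2+t^2|z_1|^2}\le\tfrac45|z|.$$

Hence $z_0=z_1=0$. □

**Absence of long pairs under full support.** Consider weak displacement with $\operatorname{supp}\nu=\mathcal M$. By Eq. (21), the optimal couplings converge weakly to the diagonal coupling of $\nu$. Every $(z,z)$ is therefore a limit of supported pairs. Suppose long supported pairs converge along a subsequence to $(x,y)$. Divide a minimizing geodesic from $x$ to $y$ into $N$ equal pieces. Cyclical monotonicity, applied to $(x,y)$ and the intermediate diagonal pairs, gives $|x-y|^2\le d(x,y)^2/N$. For large $N$, this contradicts $|x-y|\ge\tau/2$.

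**Proof of Corollary 5.** Set $e=0$ for long pairs. Equation (20) gives

$$\mathcal A_{\rm proj}-W^2_{2,\mathcal M}=\mathbb EL+\mathbb Ee.$$

For small $|\xi|$, the midpoint data $(m,v)$ depend smoothly on the endpoints, so they lie within $C|\xi|$ of $(a,w(a))$. Equation (12) then gives

$$\sqrt e=|Q(a)|/\sqrt{180}+O\big(|w(a)|^4+(\varepsilon+|\xi|)|\xi|\big).\tag{32}$$

For $|\xi|$ bounded below, the same estimate holds by boundedness.

Equations (16), (21), and (32) give the upper bound in Eq. (8). For the lower bound, square Eq. (32) and discard the squared remainder. Then use $L\ge0$, $|Q|\le C\varepsilon^3$, and Eq. (21).

In the two limits, Eqs. (30) and (32) give $\mathbb Ee=q^2/180+o(\varepsilon^6)$. Equations (16), (29), and (30) give $\mathbb EL=\frac1{36}\int\langle\eta,G\eta\rangle\,d\mu+o(\varepsilon^6)$. This proves Eq. (9). □

**A transport without a distortion bound.** For small $\ell$, choose $x,y,z\in\mathbb S^2(1)$ with $|x-y|=|y-z|=\ell$ and $|x-z|^2=2\ell^2-\ell^6$. Let $\mu_0=(\delta_x+\delta_y)/2$ and $\mu_1=(\delta_y+\delta_z)/2$. The unique ambient optimum sends $x$ to $z$ and fixes $y$.

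A chord of length $s$ has squared intrinsic length $s^2+s^4/12+O(s^6)$. The ambient optimum therefore has intrinsic cost $\ell^2+\ell^4/6+O(\ell^6)$, while the other pairing costs $\ell^2+\ell^4/12+O(\ell^6)$. Consequently,

$$\mathcal A_{\rm proj}-W^2_{2,\mathcal M}\ge\ell^4/12-O(\ell^6).$$

Short displacement alone does not imply the sixth-order bound in Eq. (8).
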